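# DISCRETE GRADIENT DESCENT ON $|f|$ CAN HAVE A THIRD PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be smooth with $0$ as a regular value. Cooper observed that gradient descent on $|f|$ with a small step size $\tau$, after reaching $M=f^{-1}(0)$, slides along $M$ so as to decrease $K=|\nabla f|^2$. We study what happens after this second phase ends at a compact nondegenerate manifold $M'$ of local minima of $K|_M$. If the normal derivative of $K$ is a nonzero constant on $M'$, then over order $\tau^{-4}$ steps the iterates follow an explicit vector field on $M'$, with error $O(\tau)$. This third phase need not minimize anything. If the normal derivative is nowhere zero but varies, the same law holds as $\tau\to0$ up to a braking term caused by resonances. That term vanishes above an explicit threshold and cannot be dropped in general. If $M'$ is a point, we compute all Lyapunov exponents up to $O(\tau^3)$, and find an open condition on $f$ under which the iteration has positive entropy for every small step size.

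## 1. Introduction

We study gradient descent with a fixed small step size $\tau$ on $L=|f|$, where $f:\mathbb R^n\to\mathbb R$ is smooth and $0$ is a regular value. Gradient flow stops when it reaches the hypersurface $M=f^{-1}(0)$. The main theorem of Cooper [C18] says that the discrete process has a second phase, in which it bounces across $M$ and descends the function $K=|\nabla f|^2$ along $M$. This phase runs on a time scale of $\tau^{-2}$ steps and leads to a set $M'\subset M$ of local minima of $K|_M$.

We show that the process need not stop there. Suppose that $M'$ is a compact nondegenerate manifold of minima, and that the derivative of $K$ normal to $M$ has no zeros on $M'$. Then the bouncing is interrupted, at intervals of order $1/\tau$, by two consecutive steps in the same direction. We compute the map from one interruption to the next, and obtain a law of motion along $M'$ on a time scale of $\tau^{-4}$ steps. This is our main result, Theorem 2.

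When the normal derivative is constant on $M'$, the law is an explicit differential equation. Every smooth vector field on a compact connected manifold arises in this way. When the normal derivative varies, resonances may slow the crossing of its level sets, but only where the crossing speed does not exceed an explicit threshold.

If $M'$ is a single nondegenerate minimum, there is no room to drift. Theorem 3 shows that the Lyapunov exponents are then given to order $\tau^2$ by the Hessian, on all of $\mathbb R^n$, of the Lagrangian for minimizing $K$ subject to $f=0$. This matrix can have a negative eigenvalue, in which case the iteration is chaotic for every small $\tau$.

**1.1. Earlier work.** The argument in [C18] drops higher order terms without estimating them. The closest rigorous result is that of Arora, Li and Panigrahi [ALP22]. They obtain the second phase over $O(\tau^{-2})$ steps for the square root of a smooth loss, in any codimension, assuming an eigenvalue gap and adding tiny random perturbations. Josz [J26] gives Lyapunov criteria for normalized gradient descent to approach the flat minima and stay near them. Our preparatory Theorem 1 is a quantitative result of the same kind. The new results are Theorems 2 and 3, which concern the motion after $M'$ has been reached. We add no perturbations.

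MacDonald and Vidal [MV26] treat large steps on smooth least squares losses near a manifold of flat minima. They assume that the lines of oscillation through this manifold are invariant. In our setting the analogous assumption makes the third phase trivial.

Several tools are borrowed. Using the endpoint of gradient flow as a coordinate follows [LWA22, ALP22]. Comparing an Euler step with a flow is standard backward error analysis [HLW06], and separating resonant from nonresonant zones is classical in averaging theory [AKN06]. The contrast between periodic and chaotic behavior for discontinuous interval maps goes back to Keener [K80]. Small scale chaos caused by sampling a discontinuous system is studied in [GK10].

## 2. The second phase for $L=|f|$: theory

Write
$$g=\nabla f,\qquad H=\nabla^2f,\qquad Y=Hg=\tfrac12\nabla K,\qquad \kappa=\langle Y,g\rangle/K .$$
The gradient of $K|_M$ is $\nabla_MK=2(Y-\kappa g)$. Let $E_h(x)=x+hg(x)$. An *orbit* is a sequence with
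$$p_{t+1}=E_{h_t}(p_t),\qquad h_t\in\{\tau,-\tau\},\qquad h_tf(p_t)\le0. \tag{2.1}$$
This is gradient descent on $|f|$, with either sign allowed on $M$.

Let $\varphi_s$ be the flow of $g$. Near a compact part of $M$, each point is uniquely $\varphi_s(q)$ with $q\in M$ and $s$ small. The coordinate $s$ has the sign of $f$, and $\nabla s=g/K$ on $M$. We write $p_t=\varphi_{s_t}(q_t)$.

Throughout, $M'\subset M$ is a compact connected submanifold without boundary, possibly a point, on which $\nabla_MK=0$. For $a\in M'$, let $N_a$ be the orthogonal complement of $T_aM'$ in $T_aM$. We assume that $M'$ is *nondegenerate*, meaning that the Hessian of $K|_M$ is positive definite on each $N_a$. On $M'$ we have $Hg=\kappa g$, and we define the symmetric $n\times n$ matrix
$$A=DY-\kappa H=\tfrac12\nabla^2K-\kappa\nabla^2f .$$
As a quadratic form on $T_aM$, it is half the Hessian of $K|_M$. Let $d$ be the distance to $M'$ and $\pi$ the nearest point projection onto $M'$.

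All statements are for sufficiently small $\tau$. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $\tau$ or $t$.

**Theorem 1.** *Suppose that gradient flow on $|f|$ from $p_0$ reaches $M$ in finite time, at $q$. Let $\gamma'=-\frac14\nabla_MK(\gamma)$ with $\gamma(0)=q$, and suppose that $\gamma$ tends to $M'$. Then for any orbit from $p_0$ there is $t_*=O(1/\tau)$ such that, for all $t\ge t_*$,*
$$|s_t|\le2\tau,\qquad d(p_t)\le C(\tau+e^{-c\tau^2t}),\qquad |p_t-\gamma(\tau^2t)|\le C(\tau+\tau^3t).$$
*If $M'$ is a point, the last bound improves to $C\tau$.*

**Proof.** We first describe one step of either sign. Let $q$ lie in a compact part of $M$, let $|s|\le2\tau$ and $h=\pm\tau$, and write $E_h(\varphi_s(q))=\varphi_{s'}(q')$. Since $\varphi_h=\mathrm{id}+hg+\frac12h^2Y+O(h^3)$, we have
$$\varphi_{-h}\circ E_h=\mathrm{id}-\tfrac12\tau^2Y+O(\tau^3)$$
in $C^2$. Conjugating by $\varphi_s=\mathrm{id}+O(\tau)$ changes this map by $O(\tau^3)$ in $C^1$. Evaluating the conjugated map at $q$ and taking the $s$-coordinate gives
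$$s'=s+h-\tfrac12\tau^2\kappa(q)+O(\tau^3). \tag{2.2}$$
Composing it with $\varphi_{s+h-s'}$ gives, in $C^1$ on a fixed neighborhood of $q$,
$$\varphi_{-s'}\circ E_h\circ\varphi_s=\mathrm{id}-\tfrac12\tau^2\big(Y-\kappa(q)g\big)+O(\tau^3). \tag{2.3}$$
Here $s,s'$ and $\kappa(q)$ are held fixed. In particular,
$$q'=q-\tfrac14\tau^2\nabla_MK(q)+O(\tau^3). \tag{2.4}$$

Let $t_*$ be the first time the orbit meets or crosses $M$. Until then it is the Euler scheme for a smooth field whose trajectory crosses $M$ transversally. Hence $t_*=O(1/\tau)$, $p_{t_*}=\gamma(0)+O(\tau)$, and $|s_{t_*}|\le2\tau$.

If $|s_t|\le2\tau$, then $|s_t+h_t|\le\tau$. So (2.2) preserves the bound $|s_t|\le2\tau$ while $q_t$ stays in a compact set. By (2.4) and Gronwall's inequality, $q_t=\gamma(\tau^2t)+O(\tau)$ while $\tau^2t$ is bounded. Thus $q_t$ enters any fixed neighborhood of $M'$ in $O(\tau^{-2})$ steps.

For $x\in M$ near $M'$, nondegeneracy gives $\langle x-\pi(x),\nabla_MK\rangle\ge c\,d(x)^2$, and $|\nabla_MK|\le C\,d(x)$. So (2.4) implies
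$$d(q_{t+1})^2\le(1-c\tau^2)\,d(q_t)^2+C\tau^4. \tag{2.5}$$
This keeps the orbit in the neighborhood and proves the first two bounds.

Let $\Psi_u$ be the flow of $-\frac14\nabla_MK$. Near $M'$, the distance $d$ decays exponentially along this flow, and the Hessian of $K|_M$ is at least $-Cd$. Hence $\|D\Psi_u\|\le C$ there for all $u\ge0$. By (2.4), $q_{t+1}=\Psi_{\tau^2}(q_t)+O(\tau^3)$. Transporting these errors by $\Psi$ and adding them proves the third bound. If $M'$ is a point, then $\|D\Psi_u\|\le Ce^{-cu}$, and the errors add up to $O(\tau)$. $\square$

By (2.4), a pair of steps moves $q$ by $-\frac12\tau^2\nabla_MK$ to leading order, which is half the value stated in [C18].

Fix a large constant $C_0$. We call an orbit *settled* if $|s_t|\le2\tau$ and $d(p_t)\le C_0\tau$ for all $t\ge0$. An orbit as in Theorem 1 is settled once its first $O(\tau^{-2}\log(1/\tau))$ steps are discarded. It then starts within $O(\tau\log(1/\tau))$ of the limit of $\gamma$. By (2.5), every orbit starting within $c\tau$ of $M'$ is settled as well. From now on, constants depend only on $f$, $M'$ and $C_0$, unless another dependence is indicated.

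## 3. The third phase for $L=|f|$: theory

Put
$$w=D^2g[g,g],\qquad J=\langle w,g\rangle=D^3f[g,g,g].$$
Let $P$ be the orthogonal projection onto $TM'$, and let $\nabla'$ denote the gradient on $M'$. Since $K$ is constant on $M'$, the function $\kappa$ is there a constant multiple of the normal derivative of $K$. When $\kappa$ has no zeros on $M'$, we define two vector fields on $M'$:
$$V=\frac1{12}PHw-\frac1{24}\nabla'J+\Big(\frac{J}{24\kappa}+\frac{\kappa K}{8}\Big)\nabla'\kappa,\qquad U=\frac{\kappa K}{4}\nabla'\kappa. \tag{3.1}$$
Let $V^\parallel$ be the orthogonal projection of $V$ onto the span of $\nabla'\kappa$.

**Theorem 2.** *Suppose that $\kappa$ has no zeros on $M'$.*

*(a) If $\kappa$ is constant on $M'$, then every settled orbit satisfies*
$$|p_t-\Gamma(\tau^4t)|\le C\tau e^{C\tau^4t}\qquad\text{for all }t\ge0,$$
*where $\Gamma'=V(\Gamma)$ and $\Gamma(0)=\pi(p_0)$.*

*(b) In general, take any sequence of settled orbits with $\tau\to0$. Along a subsequence, the paths $u\mapsto p_{\lfloor u/\tau^4\rfloor}$ converge locally uniformly to a Lipschitz curve $\Gamma$ in $M'$. Every such limit satisfies, for almost every $u$,*
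$$\Gamma'=V(\Gamma)-\beta(u)\,V^\parallel(\Gamma),\qquad 0\le\beta(u)\le1,$$
*with $\beta(u)=0$ whenever $|V^\parallel|>|U|$ at $\Gamma(u)$.*

*(c) Suppose that $\dim M'=1$ and that $|V|<|U|$ at a point $a_*\in M'$. Then for every sufficiently small $\tau$ there is a settled periodic orbit lying within $O(\tau)$ of $a_*$.*

Part (c) shows that the threshold in (b) is sharp on curves. Above it, all limits move with velocity $V$. Below it, some limits stand still.

Replacing $f$ by $-f$ changes the sign of $\kappa$, but not the orbits, $V$ or $U$. We therefore assume $\kappa>0$ in the proof. Put $z=D^3g[g,g,g]$. On $M'$ we have
$$Ag=w,\qquad \nabla J=z+3Hw,\qquad PA\xi=\langle g,\xi\rangle\nabla'\kappa\quad(\xi\in\mathbb R^n). \tag{3.2}$$
The first two identities follow from the product rule and $Hg=\kappa g$. For the third, differentiate $Y=\kappa g$ along $v\in TM'$ to get $Av=(\partial_v\kappa)g$, and use the symmetry of $A$.

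**3.1. Slips.** A *slip* is a time $t\ge3$ with $h_{t-1}=h_t=\tau$. Define
$$G_r=E_\tau\circ(E_{-\tau}\circ E_\tau)^r,\qquad \theta(x)=-\frac{s(x)}{\tau^2\kappa(x)} .$$

**Lemma 1.** *A settled orbit has infinitely many slips $t_0<t_1<\cdots$, and $t_0=O(1/\tau)$. Put $x_k=p_{t_k}$, $a_k=\pi(x_k)$ and $\theta_k=\theta(x_k)$. Then*
$$t_{k+1}-t_k=2r_k+1,\qquad x_{k+1}=G_{r_k}(x_k),\qquad r_k=\frac1{\tau\kappa(a_k)}+O(1),$$
*and $0\le\theta_k\le1+O(\tau)$. Moreover $p_t=a_k+O(\tau)$ for $t_k\le t\le t_{k+1}$, and $p_t=a_0+O(\tau)$ for $t\le t_0$.*

**Proof.** By (2.2), $s_t+h_t-s_{t+1}$ lies in $[c\tau^2,C\tau^2]$. Since $|s_t+h_t|\le\tau$, we get $-\tau-C\tau^2\le s_t<\tau$ for $t\ge1$.

It follows that, from time $1$ on, a negative step leads to $s<0$, and two positive steps lead to $s>0$. So there are never two negative or three positive steps in a row. A pair of opposite steps lowers $s$ by at least $2c\tau^2$, so alternation lasts only $O(1/\tau)$ steps. Thus slips recur, and the signs from one slip up to the next are $(+,-)^{r_k},+$.

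At a slip $t$ we have $s_{t-2}\ge0$ and $s_t\le0$, while $s_t=s_{t-2}-\tau^2\kappa(p_t)+O(\tau^3)$. This gives the bounds on $\theta_k$.

By (2.4), $q_t$ moves by $O(\tau^3)$ per step, which gives the last assertion. Finally, summing (2.2) between two slips gives
$$O(\tau^2)=\tau-(2r_k+1)\big(\tfrac12\tau^2\kappa(a_k)+O(\tau^3)\big),$$
and the formula for $r_k$ follows. $\square$

**3.2. The map from one slip to the next.**

**Lemma 2.** *Let $a\in M'$, and let $r$ be an integer with $\delta=r-1/(\tau\kappa(a))=O(1)$. Let $x=a+\xi$ with $\xi=O(\tau)$, and put $x'=G_r(x)$. With all coefficients evaluated at $a$,*
$$DG_r(x)=I-\frac\tau\kappa A+O(\tau^2), \tag{3.3}$$
$$x'-x=\nu g-\frac\tau\kappa\big(A\xi+\tau^2b\big)+O(\tau^4+\tau^2|\xi|), \tag{3.4}$$
*where*
$$\nu=-\tau^2\kappa\big(\delta+\tfrac12\big)+O(\tau^3),\qquad b=-\frac{\kappa\delta}2w+\frac1{12}\Big(\nabla J-2Hw-\frac{Aw}\kappa\Big).$$
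*If $\xi=O(\tau^2)$, then also*
$$\theta(x')=\theta(x)+\delta+\tfrac12+O(\tau), \tag{3.5}$$
$$P(x'-x)=\frac{2\tau^3}\kappa\Big(V+\big(\theta(x)+\theta(x')-1\big)U\Big)+O(\tau^4). \tag{3.6}$$

**Proof.** Let $R=E_{-\tau}\circ E_\tau$. By Taylor's theorem, $R=\mathrm{id}-\tau^2Z$, where
$$Z=Y+\tfrac12\tau w+\tfrac16\tau^2z+O(\tau^3)\quad\text{in }C^3 .$$
Put $B=DY(a)=A+\kappa H$ and $S=r\tau^2=\tau/\kappa+\delta\tau^2$. The first $r$ iterates of $x$ under $R$ stay within $O(\tau)$ of $a$. In that region $DR=I-\tau^2B+O(\tau^3)$ and $DE_\tau=I+\tau H+O(\tau^2)$. Multiplying these matrices gives (3.3). By (3.3), it suffices to prove (3.4) for $\xi=0$.

Substituting the identity $R^j(a)=a-\tau^2\sum_{i<j}Z(R^i(a))$ into itself and expanding gives
$$R^r(a)-a=-SZ+\tfrac12S(S-\tau^2)\,DZ\,Z-\tfrac16S^3\big(D^2Z[Z,Z]+(DZ)^2Z\big)+O(\tau^4).$$
At $a$, the product rule gives
$$Y=\kappa g,\qquad Bg=w+\kappa^2g,\qquad Dw\,g=z+2\kappa w,\qquad D^2Y[g,g]=z+2\kappa w+Hw .$$
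Write $\simeq$ for equality up to an error $O(\tau^4)$ and a multiple of $g$ of size $O(\tau^3)$. The three terms of the expansion are
$$
\begin{aligned}
-SZ&\simeq-(\tau+\kappa\delta\tau^2)g-\frac{\tau^2}{2\kappa}w-\tau^3\Big(\frac\delta2w+\frac z{6\kappa}\Big),\\
\tfrac12S(S-\tau^2)\,DZ\,Z&\simeq\frac{\kappa\tau^2}2g+\frac{\tau^2}{2\kappa}w+\tau^3\Big(\delta w+\frac z{4\kappa}+\frac{Bw}{4\kappa^2}\Big),\\
-\tfrac16S^3\big(D^2Z[Z,Z]+(DZ)^2Z\big)&\simeq-\tau^3\Big(\frac w2+\frac z{6\kappa}+\frac{Hw}{6\kappa}+\frac{Bw}{6\kappa^2}\Big).
\end{aligned}
$$
In particular $R^r(a)-a=(-\tau+O(\tau^2))g+O(\tau^3)$. So the last step of $G_r$ contributes
$$\tau g(R^r(a))\simeq(\tau-\kappa\tau^2)g+\tfrac12\tau^3w .$$
Adding the four contributions and substituting $B=A+\kappa H$, we obtain
$$G_r(a)-a\simeq-\tau^2\kappa\big(\delta+\tfrac12\big)g+\tau^3\Big(\frac\delta2w-\frac1{12\kappa}\Big(z+Hw-\frac{Aw}\kappa\Big)\Big).$$
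Since $z+Hw=\nabla J-2Hw$, this is (3.4).

Now let $\xi=O(\tau^2)$. Then $x'-x=-\tau^2\kappa(\delta+\frac12)g+O(\tau^3)$. Since $\nabla s(a)=g/K$, we get (3.5), and also $\langle g,\xi\rangle=-\tau^2\kappa K\theta(x)+O(\tau^4)$. By (3.2), $Pw=K\nabla'\kappa$ and $PAw=J\nabla'\kappa$. Projecting (3.4) therefore gives
$$P(x'-x)=\frac{2\tau^3}\kappa\Big[\frac{PHw}{12}-\frac{\nabla'J}{24}+\Big(\frac J{24\kappa}+\frac{\kappa K}{4}\big(2\theta(x)+\delta\big)\Big)\nabla'\kappa\Big]+O(\tau^4).$$
By (3.5), $2\theta(x)+\delta=(\theta(x)+\theta(x')-1)+\frac12+O(\tau)$. This proves (3.6). $\square$

**3.3. Proof of Theorem 2(a).** We first derive a recursion that does not require $\kappa$ to be constant.

Put $\xi_k=x_k-a_k$. Let $\Pi_a$ be the orthogonal projection onto $N_a$, and let $y(x)=\Pi_{\pi(x)}(x-\pi(x))$. For $a\in M'$ we have $Dy(a)=\Pi_a$ and $D\pi(a)=P$.

Since $s(x_k)=O(\tau^2)$ and $\xi_k=O(\tau)$, we have $\langle g(a_k),\xi_k\rangle=O(\tau^2)$. Hence $\xi_k=y(x_k)+O(\tau^2)$. By (3.4), $x_{k+1}-x_k=O(\tau^2)$ and
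$$y(x_{k+1})=\Big(I-\frac\tau\kappa\Pi_{a_k}A\Big)y(x_k)+O(\tau^3).$$
The form $A$ is positive definite on $N_{a_k}$, so $|y(x_{k+1})|\le(1-c\tau)|y(x_k)|+C\tau^3$. Thus $\xi_k=O(\tau^2)$ for all $k\ge k_0$, where $k_0=O(\tau^{-1}\log(1/\tau))$.

Taylor expansion of $\pi$ gives
$$a_{k+1}-a_k=P(x_{k+1}-x_k)+O(\tau^4+\tau^2|\xi_k|).$$
By (3.2) and (3.4), this is $O(\tau^3)$ for every $k$. So $a_k=\pi(p_0)+O(\tau)$ for $k\le k_0$. Also $\tau^4t_{k_0}=O(\tau)$.

Now put
$$\Delta_k=\tau^4(t_{k+1}-t_k),\qquad \eta_k=\theta_k+\theta_{k+1}-1,\qquad \rho_k=\frac12-\frac1{\tau\kappa(a_k)} .$$
By Lemma 1, $\Delta_k=2\tau^3/\kappa(a_k)+O(\tau^4)$ and $|\eta_k|\le1+O(\tau)$. For $k\ge k_0$, (3.5) and (3.6) give
$$a_{k+1}=a_k+\Delta_k\big(V(a_k)+\eta_kU(a_k)+O(\tau)\big), \tag{3.7}$$
$$\theta_{k+1}\equiv\theta_k+\rho_k+O(\tau)\pmod 1,\qquad \rho_{k+1}-\rho_k=O(\tau^2). \tag{3.8}$$

If $\kappa$ is constant on $M'$, then $U=0$. In that case (3.7) is an Euler scheme for $V$ with an error $O(\tau)$ in the velocity. Gronwall's inequality and the last assertion of Lemma 1 prove (a). $\square$

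**3.4. Proof of Theorem 2(b).** Regard each quantity indexed by $k$ as a step function of $u$, constant on $[\tau^4t_k,\tau^4t_{k+1})$. By (3.7) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $a_k$ converges locally uniformly to a Lipschitz curve $\Gamma$, and $\eta_k$ converges weak-$*$ in $L^\infty$ to some $\eta$. By Lemma 1 the orbits converge to $\Gamma$ as well, and by (3.7),
$$\Gamma'=V(\Gamma)+\eta\,U(\Gamma).$$
It remains to constrain $\eta$.

Fix an integer $Q\ge2$. Choose a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$, with mean $m\le1/Q$, that equals $1$ near every rational with denominator at most $Q$. Along a further subsequence, $\chi(\rho_k)\to\alpha$ and $\chi(\rho_k)\eta_k\to\zeta$ weak-$*$. Then $|\zeta|\le\alpha\le1$. We claim that, almost everywhere,
$$\eta=\zeta+O(1/Q),\qquad \alpha v+\zeta e=O(1/Q), \tag{3.9}$$
where $v=\langle V,\nabla'\kappa\rangle/\kappa^2$ and $e=\langle U,\nabla'\kappa\rangle/\kappa^2$. The constants here do not depend on $Q$.

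For the first estimate we use the Erdős–Turán inequality [KN74, Ch. 2, Thm. 2.5]. It says that the discrepancy of a finite sequence modulo $1$ is at most $C(1/Q+\sum_{j=1}^Q|\hat\mu(j)|/j)$, where $\mu$ is the empirical distribution of the sequence and $C$ is absolute.

Divide the indices $k\ge k_0$ into blocks of a fixed length $\ell\ge Q$. Within a block, $\chi(\rho_k)$ and $\Delta_k/\tau^3$ vary by $o(1)$ as $\tau\to0$. Consider a block starting at $k$. If $\chi(\rho_k)=1$, then $1-\chi(\rho)=o(1)$ on the whole block.

Otherwise, the distances of $\rho_k,2\rho_k,\dots,Q\rho_k$ from the integers have a positive lower bound depending only on $\chi$. By (3.8), $\theta_{k+i}\equiv\theta_k+i\rho_k+o(1)$ on the block. Summing geometric series, we get $|\hat\mu(j)|\le Q^{-2}$ for $1\le j\le Q$, provided $\ell$ is large in terms of $\chi$ and $Q$, and $\tau$ is then small. So the discrepancy is $O(1/Q)$. As $0\le\theta_{k+i}\le1+o(1)$, the mean of the $\theta_{k+i}$ is $\frac12+O(1/Q)$, and the mean of the $\eta_{k+i}$ is $O(1/Q)$.

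In both cases the time average of $(1-\chi(\rho_k))\eta_k$ over the block is $O(1/Q)$. This proves the first estimate in (3.9).

For the second, (3.7) gives $\tau(\rho_{k+1}-\rho_k)=\Delta_k(v+\eta_ke+O(\tau))$. Let $X$ be a primitive of $\chi-m$, which is a bounded function. Then
$$\tau\big(X(\rho_{k+1})-X(\rho_k)\big)=\Delta_k\big[(\chi(\rho_k)-m)(v+\eta_ke)+o(1)\big].$$
Summed over any bounded interval of $u$, the left side telescopes to $O(\tau)$. Hence $\alpha v+\zeta e=m(v+\eta e)$, which proves the second estimate.

By (3.9), $\eta e=-\alpha v+O(1/Q)$ with $0\le\alpha\le1$. The function $\eta$ does not depend on $Q$. Letting $Q\to\infty$, we conclude that almost everywhere $\eta e=-\beta v$ for some $\beta\in[0,1]$. Where $\nabla'\kappa\ne0$, this says that $\eta U=-\beta V^\parallel$. Where $\nabla'\kappa=0$, both $U$ and $V^\parallel$ vanish.

Finally, suppose $|V^\parallel|>|U|$, that is, $|v|>|e|$. Then (3.9) gives $\alpha(|v|-|e|)\le C/Q$ and $|\eta|\le\alpha+C/Q$. Letting $Q\to\infty$ gives $\eta=0$, and hence $\beta=0$. $\square$

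**3.5. Proof of Theorem 2(c).** Constants in this proof may depend on $a_*$. The hypothesis implies $\nabla'\kappa(a_*)\neq0$. So we can choose $a\in M'$ within $O(\tau)$ of $a_*$ for which $r=1/(\tau\kappa(a))-\frac12$ is an integer. Then $\delta=-\frac12$, and (3.4) gives $G_r(a)-a=O(\tau^3)$.

The matrix $A$ is invertible at $a_*$. Indeed, if $A\xi=0$, then $\langle g,\xi\rangle=0$ by (3.2), so $\xi$ is tangent to $M$. Nondegeneracy forces $\xi\in TM'$. Then $0=A\xi=(\partial_\xi\kappa)g$, so $\xi=0$ because $M'$ is a curve. Hence $A(a)^{-1}=O(1)$.

By (3.3), the map
$$x\mapsto x+\frac\kappa\tau A^{-1}\big(G_r(x)-x\big)$$
has derivative $O(\tau)$ on the ball of radius $\tau$ about $a$, and it moves $a$ by $O(\tau^2)$. It therefore has a fixed point $x=a+O(\tau^2)$, and $G_r(x)=x$. By (3.6),
$$V+(2\theta(x)-1)U=O(\tau).$$
Since $|V|<|U|$ at $a_*$, it follows that $c\le\theta(x)\le1-c$.

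We must check that the cycle through $x$ with the prescribed signs $(+,-)^r,+$ satisfies (2.1). Its points lie within $O(\tau)$ of $a$. By induction with (2.2), they satisfy $|s_i|\le\tau+O(\tau^2)$, and each pair of opposite steps lowers $s$ by $\tau^2\kappa+O(\tau^3)$. Thus
$$0>s_0>s_2>\dots>s_{2r}.$$
Since $s_{2r+1}=s_0$, also
$$s_1>s_3>\dots>s_{2r-1}=(1-\theta(x))\tau^2\kappa+O(\tau^3)>0 .$$
So every sign is correct. The orbit is settled because it starts within $O(\tau^2)$ of $M'$. $\square$

## 4. The third phase: examples

**4.1. A product of two vectors.** For $x,y\in\mathbb R^2$, let $f_0=\langle x,y\rangle-4$. This is a vector version of the example in [C18]. Consider
$$f=f_0+\psi f_0^3,$$
where $\psi\ge0$ is smooth. The manifold $M$ and the function $K|_M=8+|x-y|^2$ do not depend on $\psi$, so neither does the flow of the second phase. The minima form the circle $M'=\{x=y,\ |x|=2\}$, which is nondegenerate.

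On $M'$ we have $K=8$, $\kappa=1$, $w=6\psi K^2g$ and $J=6\psi K^3$. Hence
$$V=-128\,\nabla'\psi .$$
The third phase therefore descends $\psi$. For instance, when $\psi=x_2^2$, the stable equilibria are the two points $x=y=(\pm2,0)$.

To make $\kappa$ vary, take $f=f_0+\frac12\omega f_0^2+\psi f_0^3$ with $\omega\ge0$ and $\psi>\omega^2/16$. Then $M$ and $M'$ are unchanged, and $\kappa=1+8\omega$ on $M'$. The field $U$ does not depend on $\psi$, while $\psi$ contributes $-128\kappa\nabla'(\psi/\kappa)$ to $V$. This contribution can be prescribed at any one point. So both $|V|>|U|>0$ and $0<|V|<|U|$ occur. In the second case, Theorem 2(c) shows that the braking term cannot be omitted from Theorem 2(b).

**4.2. Arbitrary vector fields.** In contrast to the first two phases, the third need not be a descent.

**Proposition 1.** *Let $v$ be a smooth vector field on a compact connected manifold $\Sigma$ without boundary. There is a smooth $f$ with $0$ as a regular value, and a nondegenerate $M'\cong\Sigma$, for which $\kappa=1$ and $V=v$.*

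**Proof.** Embed $\Sigma$ in the unit sphere of some $\mathbb R^m$. For $x$ near $\Sigma$, let $\bar x$ be the nearest point of $\Sigma$. Near $M'=\Sigma\times\{0\}\subset\mathbb R^{2m}$, put
$$\ell=\langle\bar x,y\rangle,\qquad W=|x-\bar x|^2+|y|^2-\ell^2,\qquad f=\ell+\tfrac12\ell^2+6\ell^2\langle v(\bar x),y\rangle+\Lambda\ell W,$$
where $\Lambda$ is a constant.

For $x\in\Sigma$, consider the line $s\mapsto(x,sx)$. On it $\ell=s$ and $\nabla\ell=(0,x)$, while $W$ and $\nabla W$ vanish. The function $\langle v(\bar x),y\rangle$ vanishes on the line and has gradient $(-sv,v)$ there. Hence
$$g(x,sx)=(1+s)(0,x)+6s^2(-sv,v).$$
So on $M'$ we have $g=(0,x)$, $Hg=g$, $w=(0,12v)$ and $J=0$. In particular $\nabla_MK=0$ and $\kappa=1$ there. Differentiating $g$ along $M'$ gives $H(e,0)=(0,e)$ for $e\in T\Sigma$. By symmetry of $H$, we get $PHw=(12v,0)$, and so $V=v$.

The term $\Lambda\ell W$ does not affect $g$ or $H$ on $M'$. It adds $\Lambda\nabla^2W=2\Lambda\Pi_a$ to $A$. So $M'$ is nondegenerate for large $\Lambda$.

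Finally, extend $f$ to $\mathbb R^{2m}$ with a cutoff. Add a multiple of a smooth nonnegative function that vanishes exactly on a small closed neighborhood of $M'$. By Sard's theorem, almost every such multiple makes $0$ a regular value. $\square$

If $\Sigma$ is a circle and $v$ has no zeros, we can apply Theorem 2(a) on successive windows of $\tau^{-4}$ steps. It shows that, for each small $\tau$, every settled orbit travels around $M'$ forever.

## 5. Discrete gradient descent at an isolated minimum of $K$: theory

Now let $M'=\{a\}$, with no assumption on $\kappa$. The matrix $A$ is half the Hessian at $a$ of the Lagrangian $K-2\kappa(a)f$. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues. Since $A$ is positive definite on the hyperplane $T_aM$, only $\lambda_1$ can fail to be positive.

**Theorem 3.** *Let $M'=\{a\}$ be a nondegenerate local minimum of $K|_M$.*

*(a) Along every settled orbit, the singular values $\sigma_1\ge\dots\ge\sigma_n$ of the Jacobian $DE_{h_{t-1}}(p_{t-1})\cdots DE_{h_0}(p_0)$ satisfy*
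$$\log\sigma_i=-\tfrac12\lambda_i\tau^2t+O(\tau+\tau^3t).$$
*So the upper and lower Lyapunov exponents are $-\frac12\lambda_i\tau^2+O(\tau^3)$.*

*(b) If $\lambda_1<0$, settled orbits realize at least $c\exp\big((\frac12|\lambda_1|\tau^2-C\tau^3)t\big)$ sign sequences of length $t$. The starting points of settled orbits that converge to a periodic orbit form a Lebesgue null set.*

*(c) If $\lambda_1>0$, every settled orbit with $\inf_t|f(p_t)|>0$ converges to an attracting periodic orbit.*

Two orbits with different signs at time $j$ are at least $c\tau$ apart at time $j$ or $j+1$. So in case (b) the topological entropy, defined by counting separated orbits, is at least $\frac12|\lambda_1|\tau^2-C\tau^3$.

**Proof.** We use an elementary fact. Let $B$ be a fixed symmetric matrix with largest eigenvalue $\mu$. Then any product of $t$ matrices of the form $I+\tau^2B+O(\tau^3)$ has norm $\exp(\mu\tau^2t+O(\tau^3t))$.

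The upper bound is immediate. For the lower bound, write a vector as $\xi_++\xi_-$, with $\xi_+$ in the $\mu$-eigenspace and $\xi_-$ orthogonal to it. Choose $\mu'<\mu$ that bounds the other eigenvalues from above. On the cone $|\xi_-|\le|\xi_+|$, each factor multiplies $|\xi_+|$ by at least $1+\mu\tau^2-C\tau^3$. The new orthogonal component has norm at most $(1+\mu'\tau^2+C\tau^3)|\xi_+|$. So the cone is invariant, and the lower bound follows.

Let $F_t=\varphi_{-s_{t+1}}\circ E_{h_t}\circ\varphi_{s_t}$. By (2.3), on any ball of radius $O(\tau)$ about $a$,
$$DF_t=I-\tfrac12\tau^2A+O(\tau^3). \tag{5.1}$$
Moreover,
$$E_{h_{t-1}}\circ\dots\circ E_{h_0}=\varphi_{s_t}\circ F_{t-1}\circ\dots\circ F_0\circ\varphi_{-s_0}, \tag{5.2}$$
and the two outer maps have derivative $I+O(\tau)$. Applying the fact above to $i$th exterior powers gives
$$\log(\sigma_1\cdots\sigma_i)=-\tfrac12(\lambda_1+\dots+\lambda_i)\tau^2t+O(\tau+\tau^3t).$$
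Taking differences in $i$ proves (a).

For (b), let $e$ be an eigenvector for $\lambda_1$. Let $p$ and $p'$ be settled orbits with the same first $t$ signs, and with $p'_0-p_0$ parallel to $e$. By (5.1), the vectors $\xi_j=\varphi_{-s_j}(p'_j)-q_j$ satisfy
$$\xi_{j+1}=\big(I-\tfrac12\tau^2A+O(\tau^3)\big)\xi_j\qquad(j<t).$$
The vector $\xi_0=(I+O(\tau))(p_0'-p_0)$ lies in the invariant cone, and $\xi_t=O(\tau)$. Hence
$$|p'_0-p_0|\le C\tau\exp\big(-(\tfrac12|\lambda_1|\tau^2-C\tau^3)t\big).$$
Every point of a segment of length $c\tau$ through $a$ in the direction $e$ starts a settled orbit. The count of sign sequences follows.

The same inequality shows that the starting points of settled orbits with a given infinite sign sequence meet each line parallel to $e$ at most once. They form a closed set, which is therefore null by Fubini's theorem. If a settled orbit converges to a periodic orbit, then its signs are eventually periodic, because $p_{t+1}-p_t=h_tg(p_t)$ and $g(a)\ne0$. There are only countably many such sign sequences. This proves (b).

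For (c), suppose the orbit stays at distance at least $\varepsilon$ from $M$, where $0<\varepsilon<\tau$. By (5.1) and (5.2), the composition of $j$ consecutive steps with the signs of this orbit is $2e^{-c\tau^2j}$-Lipschitz near the orbit. By induction, all points within $\varepsilon/3$ of $p_t$ stay within $2\varepsilon/3$ of the orbit, and so follow its signs forever.

By compactness, there are $t<t'$ with $|p_{t'}-p_t|<\varepsilon/6$ and $2e^{-c\tau^2(t'-t)}\le\frac12$. The $(t'-t)$-step map is then a contraction of the closed ball of radius $\varepsilon/3$ about $p_t$ into its interior. Its fixed point lies on the required periodic orbit. $\square$

As an illustration, let $f=\Phi(xy-4)$ on $\mathbb R^2$, where $\Phi'>0$, $\Phi(0)=\Phi''(0)=0$ and $\Phi'(0)=1$. At $a=(2,2)$, the eigenvalues of $A$ are $2$ and $64\Phi'''(0)$. For $L=|\tanh(xy-4)|$, the largest Lyapunov exponent is $64\tau^2+O(\tau^3)$, and the entropy is positive for every small $\tau$. For $L=|\sinh(xy-4)|$, both exponents are negative. The function $|xy-4|$ studied in [C18] lies exactly on the boundary $\lambda_1=0$.

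## 6. Discussion

The function $K|_M$ governs the second phase, but it does not determine where discrete gradient descent goes in the long run. The functions $f_0+\psi f_0^3$ of Section 4.1 share $M$ and $K|_M$, yet over order $\tau^{-4}$ steps their orbits can separate by a distance that does not shrink with $\tau$. By Proposition 1, the process may never come to rest near any one minimum. Even at an isolated minimum of $K|_M$, whether nearby orbits merge or separate depends on derivatives transverse to $M$.

Some cases remain open. Theorem 2 does not cover zeros of $\kappa$ on $M'$, near which the slips become rare or stop. Below the threshold, it confines $\beta$ to $[0,1]$ but does not say which values typical orbits take. Theorem 3 gives only a lower bound for the entropy. We have not considered the noisy descent on $f^2$ that is also treated in [C18].
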